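\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Interval Generalized Sylvester Equations with Radii of Bounded Rank: Unique Solvability and Few-Column Enclosures up to a Constant Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

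\begin{abstract}
We study the real interval matrix equation $\mathbf{A}X\mathbf{B}+\mathbf{C}X\mathbf{D}=\mathbf{F}$ when the radius matrices of the four coefficients have rank at most a fixed number. First, let the number of columns of $X$ be fixed, and let the equation be nonsingular whenever $A$ and $C$ are at their midpoints. We compute in polynomial time an enclosure of the united solution set which lies inside the exact interval hull for the same equation with radii multiplied by $2.8$. We then allow arbitrary sizes and approximate the radius of unique solvability in polynomial time within the same factor. The factor is independent of the sizes, the rank and the conditioning. The degree of the running time depends on the fixed parameters, and the algorithms are of theoretical interest. Both results come from a method for enclosing the nonconvex joint range of a fixed number of bilinear forms on a box within their range on a constant multiple of the box. Unless $\mathrm{P}=\mathrm{NP}$, the factor cannot be lowered below $\pi/2$, and no factor is achievable without the bound on the rank or, for the enclosure, without the bound on the number of columns.
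\end{abstract}

\begin{quote}\textbf{Keywords:}
Interval analysis; Generalized Sylvester matrix equation; Range enclosure; Grothendieck inequality; Computational complexity.
\end{quote}

\section{Introduction}\label{s1}
Consider the linear descriptor system
\[
A\dot x+Cx=g(t)
\]
in $m$ unknowns. An implicit Runge--Kutta method with $n$ stages, coefficient matrix $\Theta$ and step $h$ obtains its stage derivatives as the columns of the solution of $AX+hCX\Theta^\top=F$, where $F$ is known from the previous step; cf.\ \cite{Ept}. Here $m$ is large and $n$ is small. This is an instance of the generalized Sylvester matrix equation
\begin{equation}\label{point}
AXB+CXD=F,\qquad A,C\in\R^{m\times m},\quad B,D\in\R^{n\times n},\quad F,X\in\R^{m\times n}.
\end{equation}
The Sylvester and Stein equations of control theory are instances in which both sizes may be large. If the data are known only within tolerances, we arrive at the interval equation
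\begin{equation}\label{int}
\mathbf{A}X\mathbf{B}+\mathbf{C}X\mathbf{D}=\mathbf{F}.
\end{equation}
One wants to know whether every equation (\ref{point}) in this family is uniquely solvable, and to enclose the united solution set $\Xi$, which consists of the solutions of all these equations.

Seif et al.\ \cite{Seif} studied enclosures for the interval Sylvester equation. Frommer and Hashemi \cite{FH} used diagonalization to verify solutions of Sylvester equations at cubic cost. Dehghani-Madiseh and Hlad\'{\i}k \cite{DH}, whose paper is our starting point, gave a necessary condition for membership in $\Xi$ and a sufficient condition for its boundedness. They also gave two enclosure methods of cubic cost for midpoints that are simultaneously diagonalizable in pairs, and they later treated parametric data \cite{DH2}. The other standard approach passes to the matrix $\mathbf{B}^\top\otimes\mathbf{A}+\mathbf{D}^\top\otimes\mathbf{C}$ and lets its entries vary independently. When one of these methods fails, or returns a wide enclosure, it does not tell whether the method or the data are to blame. Example~\ref{ex1} shows that the loss from relaxation can be unbounded already for $m=1$ and $n=2$.

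Some loss is unavoidable, even for $n=1$. Rohn and Kreinovich \cite{RK} proved that computing the interval hull is NP-hard, and Poljak and Rohn \cite{PR} proved the same for the radius of regularity, even with equal tolerances. Rump \cite{Rump} estimated this radius within the factor $(3+2\sqrt2)m$. For a radius matrix of rank one it reduces to the norm of a single bilinear form, which semidefinite programming approximates within a constant; see Alon and Naor \cite{AN} and Hartman and Hlad\'{\i}k \cite{HH}. For $n\ge2$ there is a further difficulty, because the same real perturbation acts on several columns. Qiu et al.\ \cite{Qiu} overcame it for the stability radius in the spectral norm, but converting their formula to entrywise tolerances costs a factor of the dimension.

We measure the loss in terms of the data. Let $\Xi_\rho$ be the united solution set after all radii have been multiplied by $\rho$, and let $\rho^*$ be the least multiplier at which unique solvability is lost. For rational data whose radius matrices $A^\Delta,B^\Delta,C^\Delta,D^\Delta$ have rank at most a fixed number $k$, we obtain two deterministic polynomial-time algorithms.
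\begin{itemize}
\item Let $n$ be fixed, and let (\ref{point}) be nonsingular for $A=A^c$, $C=C^c$ and all $B\in\mathbf B$, $D\in\mathbf D$. Then we compute an interval matrix $\mathbf X$ with
\[
\Xi\subseteq\mathbf X\subseteq\square\,\Xi_{2.8},
\]
where $\square$ is the interval hull (Theorem~\ref{thm:hull}).
\item For arbitrary $m$ and $n$, we compute $\hat\rho$ with $\hat\rho\le\rho^*\le2.8\,\hat\rho$ (Theorem~\ref{thm:rad}).
\end{itemize}
Thus every bound in $\mathbf X$ is justified by actual equations with tolerances at most $2.8$ times larger. The intervals need not be narrow and the midpoints need not be diagonalizable. The rank condition covers equal tolerances, tolerances that are constant on a fixed number of blocks, and arbitrary tolerances in a fixed number of rows and columns. We know of no published guarantee that is independent of both the dimension and the rank, even for interval linear systems. On the other hand, the degree of our running time grows quickly with the fixed parameters, so the algorithms do not compete with those of \cite{DH} in speed.

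The main tool concerns a fixed number of biaffine functions on a box. We enclose their joint range in a set all of whose points are attained \emph{exactly} on a box $1.67$ times as large (Theorems~\ref{thm:range} and~\ref{thm:cost}). A convex relaxation or an additive approximation cannot do this: the range of $(x_1y_1,x_1y_2,x_2y_1,x_2y_2)$ stays on the quadric $b_1b_4=b_2b_3$ however large the box is. Barvinok \cite{Bar} and Grigoriev and Pasechnik \cite{GP} solve a fixed number of quadratic equations exactly. This accommodates a Euclidean ball, whereas a box needs one constraint for each variable. Bhangale et al.\ \cite{BKS} approximate a fixed number of objectives simultaneously, but do not attain prescribed values. The approximate part of our method combines the conditioning technique of Barak et al.\ \cite{BRS} and Raghavendra and Tan \cite{RT} with Krivine's rounding \cite{Kri}. The passage to exact values uses mutually orthogonal pivots, in the spirit of Birch's diagonalization of systems of forms \cite{Birch}, with bounds that do not depend on the coefficients.

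\subsubsection*{Notation.}
Interval quantities are real and are written in boldface. We put $\mathbf A=\langle A^c,A^\Delta\rangle=\{A:|A-A^c|\le A^\Delta\}$, where absolute values and inequalities are entrywise. The hull $\square S$ is the smallest closed box, possibly unbounded, that contains $S$. The Euclidean norm is $\|\cdot\|$, and $\dist$ refers to it. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$. For a matrix or bilinear form $G$, $\|G\|_{\infty,1}$ is the maximum of $x^\top Gy$ over sign vectors $x,y$. The symbol $\circ$ denotes the Hadamard product. Inputs are rational unless stated otherwise, and time is measured in the Turing model. Constants in $O(\cdot)$ depend only on quantities declared fixed.

The rest of the paper proceeds as follows. Section~\ref{s2} develops the range enclosure and applies it, first to the united solution set and then to unique solvability. Section~\ref{s3} gives examples which show the limits of relaxation and the need for our restrictions. Section~\ref{s4} concludes.

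\section{Enclosures with a constant inflation of the radii}\label{s2}

\subsection{The united solution set and the inflated equations}
For $\rho\ge0$ put $\mathbf A_\rho=\langle A^c,\rho A^\Delta\rangle$, and similarly for the other four matrices. Let $\cE_\rho$ be equation (\ref{int}) with these data.

\begin{definition}
The united solution set of $\cE_\rho$ is
\[
\Xi_\rho=\{X: AXB+CXD=F\text{ for some }A\in\mathbf A_\rho,\ B\in\mathbf B_\rho,\ C\in\mathbf C_\rho,\ D\in\mathbf D_\rho,\ F\in\mathbf F_\rho\},
\]
and $\Xi=\Xi_1$. We call $\cE_\rho$ \emph{regular} if all its operators $X\mapsto AXB+CXD$ are nonsingular. The \emph{radius of unique solvability} is $\rho^*=\inf\{\rho\ge0:\cE_\rho\text{ is not regular}\}\in[0,\infty]$.
\end{definition}

Throughout the paper,
\[
K=\frac{\pi}{2\ln(1+\sqrt2)}=1.7822\ldots,\qquad \kappa_0=\sqrt{1+K}<1.67,
\]
and $\gamma>1+K$ is a fixed rational number, for instance $\gamma=2.8$. To \emph{compute} a semialgebraic set means to output a quantifier-free formula for it, with rational polynomials written densely. We use four known results.

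\begin{lemma}\label{known}
(i) For every real matrix $G$ there are probability vectors $\mu,\nu$ such that, for all $x,y$,
\[
|x^\top Gy|\le K\|G\|_{\infty,1}\Big(\sum_i\mu_ix_i^2\Big)^{1/2}\Big(\sum_j\nu_jy_j^2\Big)^{1/2}.
\]

(ii) For some absolute constant $c_0\in(0,1]$, a deterministic polynomial-time algorithm finds, for a rational matrix $G$, sign vectors with $x^\top Gy\ge c_0\|G\|_{\infty,1}$.

(iii) For all $d$ and $\varepsilon>0$ there is $N$ with the following property. For every zonotope $\mathcal Z=\sum_j[-1,1]w_j\subset\R^d$ there is a zonotope $\mathcal Z'=\sum_{a=1}^N[-1,1]z_a$ with $\mathcal Z'\subseteq\mathcal Z\subseteq(1+\varepsilon)\mathcal Z'$.

(iv) If the total number of real variables is fixed, one can in polynomial time list all sign vectors attained by a given family of rational polynomials, and eliminate the quantifiers from a given prenex formula. The infimum and supremum of a subset of $\R$ so defined can be found in polynomial time, as real algebraic numbers or $\pm\infty$.
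\end{lemma}

Part (i) is the factorization form of Grothendieck's theorem \cite{Pis} with Krivine's bound \cite{Kri}. Part (ii) is from \cite{AN}, part (iii) from \cite{BLM}, and part (iv) from \cite{Col}.

\subsection{Approximating the range of a bounded biaffine map}
A map $\Psi\colon\R^p\times\R^q\to\R^d$ is \emph{biaffine} if
\begin{equation}\label{biaff}
\Psi(x,y)=\Psi(0,0)+Lx+L'y+\beta(x,y),
\end{equation}
where $L,L'$ are linear and $\beta$ is bilinear. We write $z=(x,y)$ and $\cB=[-1,1]^{p+q}$. The number $d$ will be fixed, while $p$ and $q$ are part of the input. We begin with maps of bounded size and allow an additive error.

\begin{lemma}\label{approx}
Fix $d$, $M$ and $\eta>0$. Let a rational biaffine map $\Omega$ into $\R^d$ and a rational point $b$ be given, with $\|b\|\le M$ and $\|\Omega(z)\|\le M$ on $\cB$. Then one can compute in polynomial time a rational $\delta$ such that
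\[
\dist(b,\Omega(\kappa_0\cB))-\eta\le\delta\le\dist(b,\Omega(\cB))+\eta .
\]
\end{lemma}

\begin{proof}
Signed averages over $(\pm x,\pm y)$ show that each of the four parts of $\Omega$ in (\ref{biaff}) is bounded by $M$ on $\cB$. Replace every variable by the mean of $J$ new variables. This changes neither $\Omega(\cB)$ nor $\Omega(\kappa_0\cB)$. For a large enough constant $J$, every point of $\Omega(\cB)$ is now within $\eta/2$ of the image of a vertex of $\cB$. We keep the old notation for the new map.

\emph{The algorithm.} A pseudo-expectation of degree $2t$ is a linear functional $\pE$ on the polynomials in $z$ of degree at most $2t$, taken modulo $z_i^2=1$, such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le t$. For a constant $T$ to be chosen below, let $v$ be the minimum of $\pE\|\Omega-b\|^2$ over the pseudo-expectations of degree $2T+4$.

This is a semidefinite program of polynomial size in the moments of the multilinear monomials. Its moment matrix has unit diagonal. Hence the feasible set lies in the unit cube and, by diagonal dominance, contains a cube of inverse polynomial radius about $0$. The ellipsoid method \cite{GLS} therefore gives $\delta$ with $|\delta-\sqrt v|\le\eta/2$. Evaluation at a vertex is a pseudo-expectation, which proves the upper bound on $\delta$. It remains to show that
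\begin{equation}\label{goal}
\dist(b,\Omega(\kappa_0\cB))\le\sqrt v+\eta/2 .
\end{equation}
Below, the implied constants depend only on $d$ and $M$.

\emph{Weights.} Apply Lemma~\ref{known}(i) to each component of the bilinear part of $\Omega$. To each nonzero component $f$ of the linear parts assign the probability vector $|f|/\|f\|_1$. Extend these $O(1)$ vectors by zeros to all coordinates of $z$, and let $\mu$ be their average. With $\|z\|_\mu^2=\sum_i\mu_iz_i^2$, we get
\begin{equation}\label{lip}
\|\Omega(z)-\Omega(z')\|\le O(1)\,\|z-z'\|_\mu\qquad(z,z'\in2\cB).
\end{equation}

\emph{Rounding.} Let $\pE$ have degree at least $4$. Put
\[
\bar z=\pE z,\qquad \Gamma=\pE zz^\top-\bar z\bar z^\top,\qquad \chi=\sum_{i,j}\mu_i\mu_j\Gamma_{ij}^2 .
\]
We claim that for every $\varepsilon>0$,
\begin{equation}\label{round}
\dist(\pE\Omega,\Omega(\kappa_0\cB))\le O\big(\sqrt\varepsilon+\chi^{1/4}/\varepsilon\big).
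\end{equation}
Write $\Gamma_{ij}=\sigma_i\sigma_jR_{ij}$, where $\sigma_i=(1-\bar z_i^2)^{1/2}$ and $R$ is positive semidefinite with unit diagonal. With $c=\ln(1+\sqrt2)$ and $S=\Diag(I_p,-I_q)$, define
\[
R'=\sum_{r\ge0}\frac{c^{2r+1}}{(2r+1)!}\,S^rR^{\circ(2r+1)}S^r .
\]
This matrix is positive semidefinite. Its entries are $\sinh(cR_{ij})$ in the two diagonal blocks and $\sin(cR_{ij})$ in the off-diagonal blocks. Since $\sinh c=1$, it has unit diagonal, and convexity of $\sinh$ gives $|R'|\le|R|$.

Let $\xi$ be a standard Gaussian vector, and put
\[
g=(R')^{1/2}\xi,\qquad \hat z_i=\bar z_i+\sqrt K\,\sigma_i\sgn g_i .
\]
Then $\E\hat z=\bar z$. If $i$ is a coordinate of $x$ and $j$ is a coordinate of $y$, the covariance of $\hat z_i$ and $\hat z_j$ is $K\sigma_i\sigma_j\frac2\pi\arcsin R'_{ij}=\Gamma_{ij}$. As $\Omega$ is biaffine, $\E\Omega(\hat z)=\pE\Omega$.

Define $z^\varepsilon$ like $\hat z$, with $\sgn g_i$ replaced by $\max\{-1,\min\{1,g_i/\varepsilon\}\}$. Both vectors lie in $\kappa_0\cB$, because $|\bar z_i|+\sqrt K\sigma_i\le\sqrt{1+K}$. Their $i$th coordinates differ only if $|g_i|<\varepsilon$, so $\E\|\hat z-z^\varepsilon\|_\mu^2\le K\varepsilon$. By (\ref{lip}),
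\[
\|\E\Omega(z^\varepsilon)-\pE\Omega\|=O(\sqrt\varepsilon).
\]
For $W=\Diag(\sqrt{\mu_i}\,\sigma_i)$, the squared spectral norm of $W(R')^{1/2}$ is at most the Frobenius norm of $WR'W$, which is at most $\chi^{1/2}$. By (\ref{lip}) again, $\Omega(z^\varepsilon)$ is an $O(\chi^{1/4}/\varepsilon)$-Lipschitz function of $\xi$. The Gaussian Poincar\'e inequality gives $\E\|\Omega(z^\varepsilon)-\E\Omega(z^\varepsilon)\|=O(\chi^{1/4}/\varepsilon)$. Some realization of $z^\varepsilon$ therefore proves (\ref{round}).

\emph{Conditioning.} Let $\pE_0$ attain $v$. Given $\pE_t$ with $t<T$, draw an index $j$ from $\mu$, draw a sign $s$ with probability $\pE_t(1+sz_j)/2$, and put
\[
\pE_{t+1}f=\pE_t[(1+sz_j)f]\big/\pE_t[1+sz_j].
\]
Since $1+sz_j=(1+sz_j)^2/2$, this is a pseudo-expectation whose degree is smaller by $2$. On the polynomials of that degree its average equals $\pE_t$. (A sign of probability zero contributes nothing, by the Cauchy--Schwarz inequality for the form $\pE_t[(1+sz_j)ff']$ applied to monomials.)

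Conditioning on the two-valued variable $z_j$ lowers $\Gamma_{ii}$ on average by $\Gamma_{ij}^2/\Gamma_{jj}\ge\Gamma_{ij}^2$, where $0/0=0$. Hence step $t$ lowers the expectation of $\sum_i\mu_i\Gamma_{ii}\in[0,1]$ by at least $\E\chi_t$. So $\E\chi_t\le1/T$ for some $t<T$. For this $t$, use (\ref{round}) together with $\|\pE_t\Omega-b\|^2\le\pE_t\|\Omega-b\|^2$, and average over the random choices. Jensen's inequality gives
\[
\dist(b,\Omega(\kappa_0\cB))\le\sqrt v+O\big(\sqrt\varepsilon+T^{-1/4}/\varepsilon\big).
\]
Choosing first $\varepsilon$ and then $T$, in terms of $d,M,\eta$ only, we obtain (\ref{goal}).
\end{proof}

\subsection{Enclosing the range of an arbitrary biaffine map}
A small error in the value of a biaffine map may require a large change of its argument, or may be impossible to correct. We therefore factor the map through a bounded one, for which small errors are harmless. The first step constructs projections with norms independent of the dimension.

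\begin{lemma}\label{proj}
Given $N$ linear forms on $\R^p$, one can construct $E\in\R^{a\times p}$ and $U\in\R^{p\times a}$, $a\le N$, such that $EU=I$ and the rows of $E$ span the same space as the forms. The rows of $E$ have $1$-norm one, and the entries of $U$ have modulus at most $2^N$. The matrix $P=I-UE$ is a projection onto the common kernel of the forms, and $\|P\|_\infty\le2^N$.
\end{lemma}

\begin{proof}
Start with $P=I$ and process the forms in turn. If the next form $f$ satisfies $fP=0$, it is already in the row space of $E$. Otherwise append the row $\ell=fP/\|fP\|_1$ to $E$ and the column $u=P\sgn(\ell)^\top$ to $U$. From $PU=0$, $EP=0$ and $\ell P=\ell$ we get $\ell U=0$, $Eu=0$ and $\ell u=1$. Finally, $\|u\|_\infty\le\|P\|_\infty$ and $\|P-u\ell\|_\infty\le2\|P\|_\infty$.
\end{proof}

\begin{lemma}\label{normal}
For every $d$ there is a constant $M$ with the following property. Every real biaffine map $\Psi$ into $\R^d$ can be written as $\Psi(z)=\Phi(\Omega(z))$, where $\Phi$ is a polynomial map of degree at most two, and

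(i) $\Omega$ is biaffine, has at most $M$ components, and $\|\Omega(z)\|\le M$ on $\cB$;

(ii) if $z\in2\cB$ and $\|\Omega(z)-b\|\le\eta$ with $0<\eta\le1$, then there is $z'$ with
\[
\Psi(z')=\Phi(b),\qquad\|z'-z\|_\infty\le M\sqrt\eta .
\]
\end{lemma}

\begin{proof}
We use the notation (\ref{biaff}). All implied constants depend only on $d$.

\emph{Pivots.} We choose $2d+2$ groups of $d$ pairs $(u,w)\in\R^p\times\R^q$, called pivots, one after another. At each moment let
\begin{align*}
\mathcal X&=\{x:Lx=0\text{ and }\beta(x,w)=0\text{ for all pivots }(u,w)\text{ chosen so far}\},\\
\mathcal Y&=\{y:L'y=0\text{ and }\beta(u,y)=0\text{ for all pivots }(u,w)\text{ chosen so far}\}.
\end{align*}
These subspaces decrease, and each is defined by $O(1)$ forms. Lemma~\ref{proj} gives projections $P,Q$ onto them of norm $O(1)$. The next pivot is always taken in $\mathcal X\times\mathcal Y$. Consequently,
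\begin{equation}\label{orth}
\beta(u,w')=0\quad\text{whenever $(u,w)$ and $(u',w')$ are chosen at different steps.}
\end{equation}

Consider one group. Denote its pivots by $(u_t,w_t)$ and their values by $v_t=\beta(u_t,w_t)$, $t=1,\dots,d$. At step $t$ we first choose a linear form $\phi_t$ on $\R^d$ with $\phi_t(v_s)=0$ for all $s<t$. We take the $t$th coordinate plus a combination of those $\phi_s$, $s<t$, for which $v_s\ne0$. The coefficients solve a triangular system, whose diagonal entries $\phi_s(v_s)$ are positive by the construction below. The forms $\phi_1,\dots,\phi_d$ are linearly independent.

Now let $G(x,y)=\phi_t(\beta(Px,Qy))$. If $G=0$, put $u_t=0$ and $w_t=0$. Otherwise divide the matrix of $G$ by the largest modulus of its entries, so that its norm is at least one. Round each entry to a rational with error at most $c_0/(4pq)$, and apply Lemma~\ref{known}(ii). The resulting sign vectors satisfy $G(\hat x,\hat y)\ge\frac{c_0}2\|G\|_{\infty,1}$. Put $u_t=P\hat x$ and $w_t=Q\hat y$. In both cases the pivot has maximum norm $O(1)$, and from now on
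\begin{equation}\label{pivot}
|\phi_t(\beta(x,y))|\le\tfrac2{c_0}\,\phi_t(v_t)\,\|x\|_\infty\|y\|_\infty\qquad(x\in\mathcal X,\ y\in\mathcal Y).
\end{equation}
In particular, $|\phi_t(v_s)|\le O(1)\,\phi_t(v_t)$ for $s>t$.

When the group is complete, define bilinear forms $\tau_d,\dots,\tau_1$ on $\mathcal X\times\mathcal Y$ by $\tau_t=0$ if $v_t=0$, and otherwise by
\[
\tau_t(x,y)=\Big(\phi_t(\beta(x,y))-\sum_{s>t}\tau_s(x,y)\,\phi_t(v_s)\Big)\Big/\phi_t(v_t).
\]
Every $\phi_t$ annihilates $\beta(x,y)-\sum_s\tau_s(x,y)v_s$. This holds by definition if $v_t\ne0$, and by (\ref{pivot}) if $v_t=0$. Using (\ref{pivot}) once more for the bounds, we obtain
\begin{equation}\label{span}
\beta(x,y)=\sum_{t=1}^d\tau_t(x,y)\,v_t,\qquad|\tau_t(x,y)|\le O(1)\|x\|_\infty\|y\|_\infty\qquad(x\in\mathcal X,\ y\in\mathcal Y).
\end{equation}

\emph{The factorization.} Let now $P,Q$ be the final projections, and let $v_t,\tau_t$ belong to the last group. Put $\Psi_0(x,y)=\Psi(x,y)-\beta(Px,Qy)$. The bilinear part of $\Psi_0$ is
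\[
\beta((I-P)x,y)+\beta(Px,(I-Q)y).
\]
Lemma~\ref{proj} expresses $I-P$ and $I-Q$ as sums of $O(1)$ matrices of rank one. Expanding, we obtain explicit lists of $O(1)$ linear forms in $x$ and in $y$ through which $\Psi_0$ depends on its arguments. Apply Lemma~\ref{proj} to these two lists, and call the results $E,U$ and $E',U'$. Then $\Psi_0(x,y)=\Psi_0(UEx,U'E'y)$. Define
\[
\Omega(x,y)=\big(Ex,\ E'y,\ (\tau_t(Px,Qy))_{t=1}^d\big),\qquad
\Phi(a,a',e)=\Psi_0(Ua,U'a')+\sum_{t=1}^de_tv_t .
\]
By (\ref{span}), $\Psi(z)=\Phi(\Omega(z))$ and (i) holds.

\emph{The correction.} Let $z=(x,y)$ and $b=(a,a',e)$ be as in (ii). The point
\[
z_1=(x_1,y_1)=\big(x+U(a-Ex),\ y+U'(a'-E'y)\big)
\]
satisfies $\|z_1-z\|_\infty=O(\eta)$ and $\Omega(z_1)=(a,a',e')$ with $\|e-e'\|=O(\eta)$. Hence
\[
\Phi(b)-\Psi(z_1)=\eta v,
\]
where $v$ is a combination of the values of the last group with coefficients $O(1)$.

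For $g\le2d+1$, denote the pivots of group $g$ by $(u_{gt},w_{gt})$. The pivots of the last group were chosen after group $g$ was complete, so (\ref{span}) for group $g$ applies to them. It follows that $v=\sum_tc_{gt}\,\beta(u_{gt},w_{gt})$ with $c_{gt}=O(1)$. Put $u^g=\sum_tc_{gt}u_{gt}$ and $w^g=\sum_tw_{gt}$. By (\ref{orth}),
\[
\beta(u^g,w^g)=v,\qquad\beta(u^g,w^{g'})=0\quad(g\ne g').
\]
For $\alpha\in\R^{2d+1}$ let $u=\sum_g\alpha_gu^g$ and $w=\sum_g\alpha_gw^g$. The conditions $\beta(u,y_1)=0$ and $\beta(x_1,w)=0$ are $2d$ homogeneous linear equations in $\alpha$, so they have a solution with $\|\alpha\|=1$. For this solution, $\beta(u,w)=v$, $Lu=0$ and $L'w=0$, and $u,w$ have maximum norm $O(1)$. Therefore $z'=z_1+\sqrt\eta\,(u,w)$ satisfies $\Psi(z')=\Psi(z_1)+\eta v=\Phi(b)$, which proves (ii).
\end{proof}

No bound on $\Phi$ is claimed. It carries all the ill-conditioning of $\Psi$, but it has a bounded number of variables and can be kept exact. Algorithm~\ref{alg} accordingly approximates only the range of $\Omega$. In it, $\kappa>\kappa_0$ is fixed, $M$ is the constant of Lemma~\ref{normal}, and $\eta\in(0,1/6]$ is a fixed rational with $M\sqrt{6\eta}\le\kappa-\kappa_0$.

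\begin{algorithm}[ht]
\caption{Enclosing the range of a biaffine map}\label{alg}
\begin{algorithmic}[1]
\Require A biaffine map $\Psi$ into $\R^d$, where $d$ is fixed.
\Ensure A set $\Sigma$ with $\Psi(\cB)\subseteq\Sigma\subseteq\Psi(\kappa\cB)$.
\State Construct $\Omega$ and $\Phi$ as in Lemma~\ref{normal}.
\State Round the coefficients of $\Omega$ to get a rational $\widetilde\Omega$ with $\|\widetilde\Omega(z)-\Omega(z)\|\le\eta$ on $2\cB$.
\State Let $\mathcal G$ be a fixed finite rational $\eta$-net of the ball $\|b\|\le M$ in the target space of $\Omega$.
\For{$b\in\mathcal G$}
\State Compute $\delta$ for $\widetilde\Omega$ and $b$ by Lemma~\ref{approx}, and accept $b$ if $\delta\le3\eta$.
\EndFor
\State Output $\Sigma=\{\Phi(b'):\|b'-b\|\le\eta\text{ for some accepted }b\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:range}
Fix $d$ and $\kappa>\sqrt{1+K}$. For every real biaffine map $\Psi$ into $\R^d$, the output of Algorithm~\ref{alg} satisfies $\Psi(\cB)\subseteq\Sigma\subseteq\Psi(\kappa\cB)$.
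\end{theorem}

\begin{proof}
Let $z\in\cB$, and take $b\in\mathcal G$ within $\eta$ of $\Omega(z)$. Then $\dist(b,\widetilde\Omega(\cB))\le2\eta$, so $b$ is accepted and $\Psi(z)=\Phi(\Omega(z))\in\Sigma$.

Conversely, let $b$ be accepted and $\|b'-b\|\le\eta$. Lemma~\ref{approx} gives $z\in\kappa_0\cB$ with $\|\widetilde\Omega(z)-b\|\le4\eta$, whence $\|\Omega(z)-b'\|\le6\eta$. By Lemma~\ref{normal}(ii), $\Phi(b')=\Psi(z')$ for some $z'$ with $\|z'\|_\infty\le\kappa_0+M\sqrt{6\eta}\le\kappa$.
\end{proof}

In our applications $\Psi$ depends on a few real parameters, and the enclosure is needed for all their values at once.

\begin{theorem}\label{thm:cost}
Fix $d,d'$ and $\kappa>\sqrt{1+K}$. Let $\Psi_\theta$ be a biaffine map into $\R^d$ whose coefficients are rational functions of $\theta\in\R^{d'}$, given by dense rational polynomials over a common denominator $h(\theta)$. Then one can compute in polynomial time a semialgebraic set $\Sigma\subseteq\R^{d'}\times\R^d$ whose fibres satisfy
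\[
\Psi_\theta(\cB)\subseteq\Sigma_\theta\subseteq\Psi_\theta(\kappa\cB)\qquad\text{whenever }h(\theta)\ne0 .
\]
\end{theorem}

\begin{proof}
Algorithm~\ref{alg} consists of $O(1)$ stages, each of one of three kinds:
\begin{itemize}
\item[(a)] a sum, product or rearrangement of matrices already computed, or a division by a scalar known to be nonzero;
\item[(b)] a batch of polynomially many sign tests of rational affine combinations of entries already computed;
\item[(c)] a polynomial-time computation on the outcomes of the previous tests, with rational output.
\end{itemize}
Indeed, a step of Lemma~\ref{proj} needs only the signs of the entries of $fP$. An entry of $G$ of largest modulus is found from the signs of all $G_{ij}\pm G_{i'j'}$. The roundings in Lemma~\ref{normal} and in line 2 concern bounded numbers and have inverse polynomial accuracy. Each of them is thus one batch of comparisons with a grid of polynomial size. Lemmas~\ref{known}(ii) and~\ref{approx} are applied only to the rounded data, so these are stages (c).

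Run the algorithm symbolically in $\theta$, and store each matrix as a polynomial matrix with one denominator. At a stage (b), list the attainable outcomes by Lemma~\ref{known}(iv) and branch over them. Since $d'$ is fixed, each stage increases the degrees, the bit sizes and the number of branches at most polynomially. After $O(1)$ stages all three are still polynomial.

The branches partition $\{\theta:h(\theta)\ne0\}$ into sets given by sign conditions. On each of them the accepted points are constant, and the coefficients of $\Phi$ are known rational functions of $\theta$. So the union of the outputs is defined by an existential formula of polynomial size in $O(1)$ variables. We eliminate its quantifiers by Lemma~\ref{known}(iv). The inclusions are those of Theorem~\ref{thm:range}.
\end{proof}

\subsection{Enclosing the united solution set}
We first regard $B$ and $D$ as parameters. Let $\Xi(\rho,B,D)$ be the united solution set of $\mathbf A_\rho XB+\mathbf C_\rho XD=\mathbf F_\rho$, and put
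\[
h(B,D)=\det(B^\top\otimes A^c+D^\top\otimes C^c).
\]
The solution of (\ref{point}) is far from biaffine in the uncertain entries. However, if the radius matrices have bounded rank and $n$ is bounded, the possible effects of the perturbation on the different rows are linear images of a single zonotope of bounded dimension. We treat an approximation of this zonotope as one more parameter.

\begin{lemma}\label{param}
Fix $k,n,l$ and $\gamma>1+K$. Let $\mathbf A,\mathbf C,\mathbf F$ and a rational linear map $\varphi\colon\R^{m\times n}\to\R^l$ be given, where $A^\Delta$ and $C^\Delta$ have rank at most $k$. Then one can compute in polynomial time a semialgebraic set $S\subseteq\R\times\R^{2n^2}\times\R^l$ whose fibres satisfy
\[
\varphi(\Xi(\rho,B,D))\subseteq S(\rho,B,D)\subseteq\varphi(\Xi(\gamma\rho,B,D))
\]
whenever $\rho\ge0$ and $h(B,D)\ne0$.
\end{lemma}

\begin{proof}
Choose rationals $\kappa>\kappa_0$ and $\varepsilon>0$ with $(1+\varepsilon)\kappa^2\le\gamma$. Take $N$ from Lemma~\ref{known}(iii) for $\varepsilon$ and the dimension $2kn$. By Gaussian elimination, write the entries of the $m\times2m$ matrix $[A^\Delta\ C^\Delta]$ as $u_i^\top v_j$ with $u_i,v_j\in\mathbb Q^{2k}$. For $X\in\R^{m\times n}$, let $\widehat X_1,\dots,\widehat X_{2m}$ be the rows of $XB$ followed by those of $XD$, and put
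\[
\mathcal Z(X)=\sum_{j=1}^{2m}[-1,1]\,v_j\widehat X_j\subset\R^{2k\times n}.
\]
For $r\ge0$, the pairs $(A,C)\in\mathbf A_r\times\mathbf C_r$ are exactly those for which $[A-A^c\ \ C-C^c]$ has entries $re_{ij}u_i^\top v_j$ with $|e_{ij}|\le1$. Row $i$ of $W=(A-A^c)XB+(C-C^c)XD$ is then $ru_i^\top\sum_je_{ij}v_j\widehat X_j$, and different rows vary independently. Hence $X\in\Xi(r,B,D)$ if and only if
\begin{equation}\label{char}
A^cXB+C^cXD=F-W\quad\text{for some $F\in\mathbf F_r$ and some $W$ with rows }W_i\in r\,u_i^\top\mathcal Z(X).
\end{equation}

Take the parameters $\theta=(\rho,B,D,Z_1,\dots,Z_N)$, where $Z_a\in\R^{2k\times n}$, and put $\mathcal Z'=\sum_a[-1,1]Z_a$. The variables are $x=(f,g)\in\R^{m\times n}\times\R^{m\times N}$ and $y=(y_{sj})$, where $s\in\{\pm1\}^N$ and $j\le2m$. Let $X=X(x)$ be the solution of $A^cXB+C^cXD=F-W$ for
\begin{equation}\label{FW}
F=F^c+\rho F^\Delta\circ f,\qquad W_i=(1+\varepsilon)\rho\,u_i^\top\sum_{a=1}^Ng_{ia}Z_a .
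\end{equation}
It is affine in $x$. Therefore
\[
\Psi_\theta(x,y)=\bigg(\varphi(X),\ \Big(\sum_{j=1}^{2m}y_{sj}\,v_j\widehat X_j-\sum_{a=1}^Ns_aZ_a\Big)_{s\in\{\pm1\}^N}\bigg)
\]
is biaffine. It has a fixed number of components and of parameters. By Cramer's rule its coefficients are rational in $\theta$ with denominator $h(B,D)$, and the determinants involved can be found by interpolation in polynomial time. Let $\Sigma$ be given by Theorem~\ref{thm:cost}. Using Lemma~\ref{known}(iv), compute
\[
S(\rho,B,D)=\{\xi\in\R^l:(\xi,0)\in\Sigma_\theta\text{ for some }Z_1,\dots,Z_N\}.
\]

Let $X\in\Xi(\rho,B,D)$. Choose the $Z_a$ so that $\mathcal Z'\subseteq\mathcal Z(X)\subseteq(1+\varepsilon)\mathcal Z'$. By the second inclusion, the matrices $F$ and $W$ from (\ref{char}) have the form (\ref{FW}) with $\|x\|_\infty\le1$, and then $X=X(x)$. By the first inclusion, every point $\sum_as_aZ_a$ lies in $\mathcal Z(X)$. So there is $y$ with $\|y\|_\infty\le1$ and $\Psi_\theta(x,y)=(\varphi(X),0)$. Thus $\varphi(X)\in S(\rho,B,D)$.

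Conversely, let $\xi\in S(\rho,B,D)$. Then $\Psi_\theta(x,y)=(\xi,0)$ for some $Z_1,\dots,Z_N$ and some $(x,y)\in\kappa\cB$. Put $X=X(x)$, so that $\xi=\varphi(X)$. The vanishing components show that all the points $\sum_as_aZ_a$ lie in $\kappa\mathcal Z(X)$. By convexity, $\mathcal Z'\subseteq\kappa\mathcal Z(X)$. Consequently the matrices (\ref{FW}) satisfy
\[
F\in\mathbf F_{\kappa\rho}\subseteq\mathbf F_{\gamma\rho},\qquad
W_i\in(1+\varepsilon)\kappa\rho\,u_i^\top\mathcal Z'\subseteq\gamma\rho\,u_i^\top\mathcal Z(X).
\]
By (\ref{char}), $X\in\Xi(\gamma\rho,B,D)$.
\end{proof}

We can now state the first main result. It places no condition on $B^\Delta$, $D^\Delta$ or $F^\Delta$.

\begin{theorem}\label{thm:hull}
Fix $k,n,l$ and $\gamma>1+K$, for instance $\gamma=2.8$. Consider equation (\ref{int}) with rational data and $n$ columns. Suppose that $A^\Delta$ and $C^\Delta$ have rank at most $k$, and that $h(B,D)\ne0$ for all $B\in\mathbf B$, $D\in\mathbf D$. Then a deterministic polynomial-time algorithm computes

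(i) for any given rational linear map $\varphi\colon\R^{m\times n}\to\R^l$, a semialgebraic set $S$ with
\[
\varphi(\Xi)\subseteq S\subseteq\varphi(\Xi_\gamma);
\]

(ii) an interval matrix $\mathbf X$, with real algebraic or infinite endpoints, such that
\[
\Xi\subseteq\mathbf X\subseteq\square\,\Xi_\gamma .
\]
In particular, $\mathbf X$ is bounded whenever $\cE_\gamma$ is regular.
\end{theorem}

\begin{proof}
For (i), take the union of the sets $S(1,B,D)$ of Lemma~\ref{param} over $B\in\mathbf B$ and $D\in\mathbf D$. It is computed by eliminating $2n^2$ quantifiers. For (ii), apply (i) to each of the $mn$ maps $\varphi(X)=X_{ij}$, and let $\mathbf X_{ij}$ have the endpoints $\inf S$ and $\sup S$. If $\cE_\gamma$ is regular, then $\Xi_\gamma$ is a continuous image of a compact set.
\end{proof}

\begin{remark}
The condition on $h$ holds if (\ref{int}) is regular, and it can be checked in polynomial time by Lemma~\ref{known}(iv). For an interval linear system $\mathbf Ax=\mathbf b$ it says only that $A^c$ is nonsingular. Transposing the equation gives the theorem for a fixed number of rows, with the rank condition on $B^\Delta$ and $D^\Delta$.
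\end{remark}

\subsection{Unique solvability for arbitrary sizes}
Unique solvability of (\ref{point}) depends only on the spectra of two pencils \cite{Chu}, and a complex eigenvector is a real matrix with two columns. This removes the restriction on $n$. Define
\[
\Lambda_\rho(\mathbf A,\mathbf C)=\{(\lambda_1,\lambda_2)\in\C^2:\det(\lambda_1A+\lambda_2C)=0\text{ for some }A\in\mathbf A_\rho,\ C\in\mathbf C_\rho\}.
\]

\begin{lemma}\label{spec}
Fix $k$ and $\gamma>1+K$. If $A^\Delta$ and $C^\Delta$ have rank at most $k$, then one can compute in polynomial time a semialgebraic set $S\subseteq\R\times\C^2$ whose fibres satisfy
\[
\Lambda_\rho(\mathbf A,\mathbf C)\subseteq S_\rho\subseteq\Lambda_{\gamma\rho}(\mathbf A,\mathbf C)\qquad\text{for all }\rho\ge0 .
\]
\end{lemma}

\begin{proof}
Identify $z\in\C^m$ with $X=[\operatorname{Re}z\ \ \operatorname{Im}z]$. Multiplication by $\lambda$ becomes right multiplication by
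\[
J(\lambda)=\begin{pmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{pmatrix}.
\]
So $\lambda_1A+\lambda_2C$ is singular if and only if $AXJ(\lambda_1)+CXJ(\lambda_2)=0$ has a solution with a nonzero entry. Apply Lemma~\ref{param} with $n=2$ and $\mathbf F=0$ to each map $\varphi(X)=X_{ij}$, and call the resulting set $S^{ij}$. Put $(\lambda_1,\lambda_2)$ in $S_\rho$ if $\lambda_1A^c+\lambda_2C^c$ is singular, or if one of the $2m$ fibres $S^{ij}(\rho,J(\lambda_1),J(\lambda_2))$ contains a nonzero number. If $\lambda_1A^c+\lambda_2C^c$ is singular, the point belongs to all three sets. Otherwise $h(J(\lambda_1),J(\lambda_2))\ne0$, and both inclusions follow from Lemma~\ref{param}.
\end{proof}

\begin{theorem}\label{thm:rad}
Fix $k$ and $\gamma>1+K$, for instance $\gamma=2.8$. Consider equation (\ref{int}) with rational data and arbitrary $m,n$. Suppose that $A^\Delta,B^\Delta,C^\Delta,D^\Delta$ have rank at most $k$. Then a deterministic polynomial-time algorithm computes $\hat\rho\in\mathbb Q\cup\{\infty\}$ with
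\[
\hat\rho\le\rho^*\le\gamma\hat\rho .
\]
\end{theorem}

\begin{proof}
Bring the pairs $(A,C)$ and $(B^\top,D^\top)$ to complex generalized Schur form, with diagonal entries $(a_i,c_i)$ and $(b_j,d_j)$. Then $B^\top\otimes A+D^\top\otimes C$ is equivalent to a triangular matrix with diagonal entries $a_ib_j+c_id_j$. Such an entry vanishes exactly when the equations $\lambda_1a_i+\lambda_2c_i=0$ and $\lambda_2b_j-\lambda_1d_j=0$ have a nonzero common solution. The two pairs vary independently. Hence $\cE_\rho$ fails to be regular if and only if some $(\lambda_1,\lambda_2)\ne0$ satisfies
\[
(\lambda_1,\lambda_2)\in\Lambda_\rho(\mathbf A,\mathbf C),\qquad(\lambda_2,-\lambda_1)\in\Lambda_\rho(\mathbf B,\mathbf D).
\]
Fix a rational $\gamma'$ with $1+K<\gamma'<\gamma$, and replace the two sets by their enclosures from Lemma~\ref{spec} for $\gamma'$. Let $\rho_0$ be the infimum of the $\rho\ge0$ for which the resulting condition holds. Then $\rho_0\le\rho^*\le\gamma'\rho_0$. The condition has five real variables, so Lemma~\ref{known}(iv) computes $\rho_0$. If $\rho_0$ is $0$ or $\infty$, output it. Otherwise output a rational number in $[\gamma'\rho_0/\gamma,\rho_0]$.
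\end{proof}

If $\hat\rho>1$, then (\ref{int}) is regular and $\Xi$ is bounded for every $\mathbf F$. If $\hat\rho\le1$, then $\cE_\gamma$ contains a singular operator, since a finite $\rho^*$ is attained by compactness.

\begin{remark}
With the point matrix $C=I$ and $(\lambda_1,\lambda_2)=(1,-\lambda)$, Lemma~\ref{spec} encloses all complex eigenvalues of a real interval matrix with radius of bounded rank within the eigenvalue set of $\mathbf A_\gamma$. The last step of the proof above then gives its Hurwitz and Schur stability radii within the same factor $\gamma$.
\end{remark}

\section{Examples}\label{s3}
The first example shows that the usual relaxations have no guarantee of the above kind. The other three show that, unless $\mathrm P=\mathrm{NP}$, the constant cannot be close to one and neither the rank bound nor the column bound can be dropped.

\begin{example}\label{ex1}
Consider the equation $\mathbf aX+XJ(\mathrm i)=(1,0)$ with $m=1$, $n=2$ and $\mathbf a=[-1,1]$. Its solution corresponds to the complex number $1/(a+\mathrm i)$. Hence $\rho^*=\infty$, and every $\Xi_\rho$ lies in the unit disc. In the Kronecker form the two occurrences of $a$ become independent numbers $a_1,a_2\in[-1,1]$, and the solutions
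\[
X=\frac{(a_2,\,-1)}{1+a_1a_2}
\]
are unbounded. They all satisfy the necessary condition of \cite{DH}, which here reads $|XJ(\mathrm i)-(1,0)|\le|X|$. So even the exact hull of either relaxation is contained in no $\square\,\Xi_\rho$.
\end{example}

\begin{example}[The constant]
Consider the system $\mathbf Ax=0$, where $A^c=G^{-1}$ and all entries of $A^\Delta$ equal one. Then $\rho^*=1/\|G\|_{\infty,1}$ by \cite{PR}. Bri\"et et al.\ \cite{BRSak} proved that approximating $\|G\|_{\infty,1}$ within a constant factor smaller than $\pi/2$ is NP-hard for positive semidefinite $G$. Adding a small multiple of $I$ makes $G$ nonsingular. So Theorem~\ref{thm:rad} cannot hold with $\gamma<\pi/2$ unless $\mathrm P=\mathrm{NP}$.

The same is true of Theorem~\ref{thm:hull}. Applied to $\cE_\rho$, it returns $\{0\}$ if $\gamma\rho<\rho^*$ and an unbounded box if $\rho\ge\rho^*$. It suffices to let $\rho$ run through a geometric sequence with ratio close to one.
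\end{example}

\begin{example}[Radii of unbounded rank]
Fu \cite{Fu} proved that the real structured singular value cannot be approximated within any factor unless $\mathrm P=\mathrm{NP}$. We show this for (\ref{int}) with $n=2$. Let $a_1,\dots,a_N$ be an instance of the NP-complete partition problem, which asks for $x\in\{\pm1\}^N$ with $\sum_ja_jx_j=0$. Let $\mathcal V\subset\C^{4N}$ be the subspace of vectors with blocks
\[
(x_j,\ t,\ x_j+\mathrm it,\ t+\mathrm ix_j),\quad j=1,\dots,N,\qquad\text{where }t,x_j\in\C,\quad\textstyle\sum_ja_jx_j=0 .
\]
Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. Let $H$ be the symmetric permutation matrix that exchanges coordinates $2r-1$ and $2r$ for every $r$, and put $G=H+\mathrm i\Pi$. Consider
\[
\langle\operatorname{Re}G,I\rangle X+(\operatorname{Im}G)XJ(\mathrm i)=0,
\]
with entrywise real and imaginary parts. In complex form this is $(G+\Delta)z=0$ with $\Delta$ real and diagonal.

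Suppose that $z\ne0$ is a solution for some such $\Delta$, of any size. The imaginary part of $z^*(G+\Delta)z$ is $\|\Pi z\|^2$. So $z\in\mathcal V$ and $Hz=-\Delta z$. Thus in each exchanged pair, each coordinate is a real multiple of the other. If $t=0$, this forces $z=0$, so we may scale to $t=1$. Then $x_j$ is real, and so is
\[
(x_j+\mathrm i)\overline{(1+\mathrm ix_j)}=2x_j+\mathrm i(1-x_j^2).
\]
Hence $x$ solves the partition problem. Conversely, a solution $x$ with $t=1$ gives a null vector for the matrix $\Delta$ that equals $-x_jI_4$ on block $j$.

Therefore a positive instance has $\rho^*\le1$ and $\Xi$ unbounded. A negative instance has $\rho^*=\infty$ and $\Xi_\rho=\{0\}$ for all $\rho$. The midpoint equation is always nonsingular, because $H$ is. Without the rank bound, Theorems~\ref{thm:hull} and~\ref{thm:rad} thus fail for every factor unless $\mathrm P=\mathrm{NP}$.
\end{example}

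\begin{example}[An unbounded number of columns]
Let $P(\delta)=\sum_{|\nu|=4}P_\nu\delta^\nu$ be a rational quartic form in $N$ variables. Deciding whether $P$ takes a negative value is NP-hard \cite{MK}. Put
\[
R=5N^4,\qquad a_j=R^4+j+j^2R+j^3R^2+j^4R^3,\qquad m=n=5R^4 .
\]
A sum of numbers $a_j$ lies in $(4R^4,5R^4)$ if and only if it has four terms. In that case its four lowest digits in base $R$ are the power sums of the four indices, and these determine the indices up to order. So a multi-index $\nu$ with $|\nu|=4$ is determined among all multi-indices by $a^\top\nu$.

Let $\mathbf A$ have ones on the subdiagonal, intervals $[-1,1]$ in the positions $(1,a_j)$, and zeros elsewhere. Its radius has rank one. Let $T$ have ones on the superdiagonal and zeros elsewhere, and let $F$ have first row $(f_1,\dots,f_n)$ and zeros elsewhere. Consider the Stein equation
\[
X-\mathbf AXT=F .
\]
Since $T$ is nilpotent, $\cE_\rho$ is regular for every $\rho$. If $\delta_j$ is the entry of $A$ in position $(1,a_j)$, the first row of $X$ satisfies $X_{1t}=f_t+\sum_j\delta_jX_{1,t-a_j}$, where terms with nonpositive indices are zero. Hence, with multinomial coefficients,
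\[
X_{1n}=\sum_\nu\binom{|\nu|}{\nu}\,\delta^\nu f_{n-a^\top\nu}.
\]
Take $f_{n-a^\top\nu}=P_\nu/\binom4\nu$ for $|\nu|=4$, and let the other $f_t$ be zero. Then $X_{1n}=P(\delta)$.

If $\Xi\subseteq\mathbf X\subseteq\square\,\Xi_\rho$ for any $\rho$, the lower endpoint of $\mathbf X_{1n}$ is negative exactly when $P$ takes a negative value. Without the bound on $n$, Theorem~\ref{thm:hull} thus fails for every factor unless $\mathrm P=\mathrm{NP}$, although Theorem~\ref{thm:rad} still applies.
\end{example}

\section{Conclusion}\label{s4}
We considered the interval generalized Sylvester equation with radius matrices of bounded rank. Its radius of unique solvability can be approximated in polynomial time within the factor $2.8$ for all sizes. If the number of columns is fixed and the equation is nonsingular at the midpoints of $\mathbf A$ and $\mathbf C$, its united solution set can be enclosed with the same inflation of the radii. Both results rest on an enclosure of the range of a biaffine map in which every point is attained on a larger box. Unless $\mathrm P=\mathrm{NP}$, the bounds on the rank and on the number of columns cannot be dropped, and the best constant lies between $\pi/2$ and $1+K$. Its value remains open, as does the existence of a method with a comparable guarantee that is fast enough for practical use.

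\end{document}
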